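# A SHORT PROOF OF SECOND ORDER OPTIMALITY CONDITIONS IN THE IMAGE SPACE

Claude

*Autonomous unpublished manuscript*

We give a short direct proof of R. Cambini's second order sufficient condition for local efficiency in finite dimensional, twice differentiable vector maximization problems with inequality constraints. The Lagrangean is adjoined to the image as one more, suitably rescaled, coordinate. The theorem then follows from one uniform limit on the unit sphere. The same argument gives quadratic growth and a condition without multipliers. The results are known; the contribution is the proof.

## 1. Introduction

In [4], R. Cambini studied second order conditions for vector maximization in the image space, continuing the work of A. Cambini and Martein [5, 6]. We take as its main theorem the sufficient condition [4, Theorem 4.2]. For twice differentiable data in finite dimension, it says that a feasible point is locally efficient if, for some Fritz John multiplier, the Hessian of the Lagrangean is negative on all nonzero critical directions. The proof in [4] rests on a decomposition of a tangent cone from [6], on a sequential characterization of efficiency from [5], and on several intermediate results.

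The simplest earlier proof known to us is the scalar argument of McCormick [14], which carries over to the vector case (see [16] for early vector results). One denies the conclusion, selects a sequence of competing points, and extracts a limit direction. A first passage to the limit shows that this direction is critical, and a second one contradicts the hypothesis. This scheme is still used in recent extensions [1, 7, 9, 15]. Direct proofs such as that of Maurer and Zowe [13] treat nearly critical increments separately from the others and need a perturbation lemma for the Hessian.

The proof below has no sequences, no limit direction whose criticality must be checked, no cases and no auxiliary lemma. The hypothesis says that a certain continuous function is negative on the unit sphere. The conclusion follows because the uniform approximations of that function are negative too. Like McCormick's proof, it uses Taylor's formula and the compactness of the sphere, so the simplification lies in the argument and not in the prerequisites.

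The idea is to reduce the theorem to a first order test of the kind given by John [10], by adding a redundant inequality. Scalarizing by the smallest component is standard [8, 12], and dividing different components by different powers of the radius is familiar from the blowing-up construction of bifurcation theory [3]. We have not seen them combined in this way for the present theorem.

The main proof is that of Theorem 4.1, and it needs only formula (2.1). The remaining statements recover the necessary conditions [4, Theorems 3.2 and 3.8] and the other sufficient conditions of [4].

## 2. Preliminary results

Let $X\subseteq\mathbb R^n$ be open, let $f:X\to\mathbb R^s$ and $g:X\to\mathbb R^m$, with $m=0$ allowed, and consider

$$P:\qquad \max f(x),\qquad x\in S=\{x\in X:\ g(x)\geqq 0\}.$$

The signs $\geqq$ and $>$ between vectors are meant componentwise. Throughout, $f$ and $g$ are twice Fréchet differentiable at $x_0\in S$ and, as in [4], $g(x_0)=0$. Inactive continuous constraints play no role near $x_0$.

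The point $x_0$ is *locally efficient* if no nearby $x\in S$ has $f(x)\geqq f(x_0)$ and $f(x)\ne f(x_0)$. It is *strictly locally efficient* if no nearby $x\in S\setminus\{x_0\}$ has $f(x)\geqq f(x_0)$. Put

$$p=s+m,\qquad F=(f,g),\qquad C=\mathbb R^p_+,\qquad \Delta(h)=F(x_0+h)-F(x_0).$$

Strict local efficiency then means that $\Delta(h)\notin C$ for all small $h\neq0$.

Let $J$ be the Jacobian matrix of $F$ at $x_0$, and let $Q(v)\in\mathbb R^p$ have components $v^T\nabla^2F_i(x_0)v$. Taylor's formula reads

$$\Delta(h)=Jh+\tfrac12Q(h)+o(\|h\|^2).\tag{2.1}$$

In particular, for fixed $v,d\in\mathbb R^n$ and $t\downarrow0$,

$$\Delta\big(tv+\tfrac12t^2d\big)=tJv+\tfrac12t^2\big(Jd+Q(v)\big)+o(t^2).\tag{2.2}$$

**Definition 2.1** A *multiplier* is a vector $\alpha\in C\setminus\{0\}$ with $\alpha^TJ=0$. A direction $v$ is *critical* if $Jv\in C$. Following [4], we set

$$K_L=J(\mathbb R^n),\qquad K_Q=\{Q(v):\ v\ne0,\ Jv=0\},\qquad \bar K_Q=K_Q\cup\{0\},$$

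and, for a multiplier $\alpha$,

$$K_Q^\alpha=\{Q(v):\ v\neq0,\ (Jv)_i=0\text{ if }\alpha_i>0,\ (Jv)_i\ge0\text{ if }\alpha_i=0\}.$$

The directions in the definition of $K_Q^\alpha$ are exactly the nonzero critical ones. Indeed, if $Jv\in C$, the terms of $\sum_i\alpha_i(Jv)_i=0$ are nonnegative, so they all vanish.

## 3. Necessary optimality conditions and regularity conditions

This section is not used in the main proof. Its first result, [4, Theorem 3.2], needs no tangent cone if one moves along a parabola, as in Ben-Tal [2].

**Theorem 3.1** If $x_0$ is locally efficient, then

$$(K_L+\bar K_Q)\cap\operatorname{Int}C=\emptyset.\tag{3.1}$$

*Proof* If $Jv=0$ and $Jd+Q(v)>0$, then (2.2) gives $\Delta(tv+\frac12t^2d)>0$ for small $t>0$. These are feasible points, tending to $x_0$, at which every objective is larger than at $x_0$. ♦

In [4], a *regularity condition* is an assumption under which (3.1) implies $\operatorname{Co}(K_L+\bar K_Q)\cap\operatorname{Int}C=\emptyset$, where Co is the convex hull. A *strict regularity condition* is one under which (3.1) implies $K_Q\subseteq K_L-C$. The passage to [4, Theorem 3.8] is the same as in that paper.

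**Corollary 3.1** Let $x_0$ be locally efficient. The inequality $\alpha^TQ(v)\le0$ holds on $\ker J$ for some multiplier $\alpha$ under a regularity condition, and for every multiplier under a strict regularity condition.

*Proof* In the first case, separation of two disjoint convex cones gives $\alpha\ne0$ such that $\alpha^T$ is nonnegative on $C$ and nonpositive on $K_L+\bar K_Q$. Then $\alpha\in C$, and $\alpha^T$ vanishes on the subspace $K_L$. In the second case, every multiplier is nonpositive on $K_L-C$, hence on $K_Q$. ♦

## 4. Sufficient second order optimality conditions in the image space

The next statement is [4, Theorem 4.2], with strictness added to the conclusion.

**Theorem 4.1** Suppose that some multiplier $\alpha$ satisfies $\alpha^Tq<0$ for all $q\in K_Q^\alpha$, that is,

$$\alpha^TQ(v)<0\quad\text{whenever } v\ne0\text{ and }Jv\in C.\tag{4.1}$$

Then $x_0$ is strictly locally efficient for $P$.

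*Proof* For $\|v\|=1$ and small $t>0$, put

$$\varphi_t(v)=\min\Big\{\frac{\Delta_1(tv)}{t},\ \dots,\ \frac{\Delta_p(tv)}{t},\ \frac{\alpha^T\Delta(tv)}{t^2}\Big\},$$

$$\varphi_0(v)=\min\Big\{(Jv)_1,\ \dots,\ (Jv)_p,\ \tfrac12\alpha^TQ(v)\Big\}.$$

By (4.1), the continuous function $\varphi_0$ is negative on the unit sphere, so its maximum there is some $-c<0$. By (2.1) and $\alpha^TJ=0$, each entry of $\varphi_t$ tends to the corresponding entry of $\varphi_0$ as $t\downarrow0$, uniformly in $v$. Hence $\varphi_t\le-c/2$ on the sphere for all small $t$. Since $\alpha\geqq0$, a negative entry of $\varphi_t(v)$ means that $\Delta(tv)\notin C$. ♦

Corollaries 4.1, 4.2 and 4.4 of [4] assume that $\alpha^T$ is negative on a set containing $K_Q^\alpha$, so they are special cases.

The inequality just obtained also gives a rate.

**Corollary 4.1** Under the hypothesis of Theorem 4.1, there is $\gamma>0$ such that

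$$\min_i\Delta_i(h)\le-\gamma\|h\|^2\quad\text{for all small }h.\tag{4.2}$$

In particular, $\min_i\,[f_i(x)-f_i(x_0)]\le-\gamma\|x-x_0\|^2$ for feasible $x$ near $x_0$.

*Proof* Scale $\alpha$ so that $\sum_i\alpha_i=1$, and let $t\le1$ be small. The number $\mu=\min_i\Delta_i(tv)$ is negative, and every entry of $\varphi_t(v)$ is at least $\mu/t^2$. Thus $\mu\le-ct^2/2$. At a feasible point other than $x_0$, this negative minimum must be attained by an objective. ♦

**Remark 4.1** Unlike the sequential argument, the proof exhibits the neighbourhood. Suppose that $M>0$ and that, for $\|h\|<r$, we have $x_0+h\in X$ and

$$|\Delta_i(h)-(Jh)_i|\le M\|h\|^2\quad(i=1,\dots,p),\qquad |\alpha^T\Delta(h)-\tfrac12\alpha^TQ(h)|\le M\|h\|^3.$$

Then $|\varphi_t-\varphi_0|\le Mt$, so $\Delta(h)\notin C$ for $0<\|h\|<\min\{r,c/M\}$.

**Example 4.1** In [4, Example 4.2], $f=x+y-x^2-y^2+z^2$, $g=(-x-y,\,z,\,-z)$, $x_0=0$ and $\alpha=(1,1,0,0)^T$. On the unit sphere,

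$$\varphi_0=\min\{-|x+y|,\ -|z|,\ 2z^2-1\}\le-\tfrac12.$$

Only the first of the five entries of $\varphi_t$ depends on $t$, and $|\varphi_t-\varphi_0|\le t$. So the origin is a strict local maximum.

The proof of Theorem 4.1 makes little use of the linearity of $\alpha^T$. Replacing this functional by a distance removes the multiplier and gives a characterization of (4.2). This is a primal form of the known conditions with multipliers depending on the direction [2, 8, 12]; for the vector case, see the result of Jiménez and Novo recalled in [15, Remark 2.1].

**Theorem 4.2** Property (4.2) holds for some $\gamma>0$ if and only if

$$Q(v)\notin K_L+C\quad\text{whenever }v\ne0\text{ and }Jv\in C.\tag{4.3}$$

In that case $x_0$ is strictly locally efficient.

*Proof* Assume (4.3). The convex cone $K_L+C$ is finitely generated, hence closed [11, Section 19]. Let $\ell(z)=-\operatorname{dist}(z,K_L+C)$, in the maximum norm. Then $\ell$ is Lipschitz, positively homogeneous, invariant under translations by $K_L$, and negative outside $K_L+C$. Since $C\subseteq K_L+C$, it also satisfies $\ell(z)\ge\min\{0,z_1,\dots,z_p\}$.

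Define $\varphi_t$ and $\varphi_0$ with $\ell$ in place of $\alpha^T$. Then $\varphi_0<0$ on the sphere by (4.3). By (2.1),

$$\ell(\Delta(tv))/t^2=\ell\big(\tfrac12Q(v)+o(1)\big)\longrightarrow\tfrac12\ell(Q(v))$$

uniformly in $v$. As before, $\varphi_t\le-c/2$ for some $c>0$ and all small $t\le1$. The lower bound on $\ell$ shows first that $\mu=\min_i\Delta_i(tv)<0$, and then that $\varphi_t(v)\ge\mu/t^2$. This proves (4.2), and with it strict local efficiency.

Conversely, let $v\ne0$, $Jv\in C$ and $Jd+Q(v)\in C$ for some $d$. For $h=tv+\frac12t^2d$, formula (2.2) gives $\min_i\Delta_i(h)\ge o(t^2)$, while $\|h\|^2/t^2\to\|v\|^2>0$. So (4.2) fails. ♦

**Corollary 4.2** Assume that $0\notin K_L+K_Q$, or equivalently $K_L\cap K_Q=\emptyset$. Each of the following conditions implies that $x_0$ is strictly locally efficient:

i) $(K_L+\bar K_Q)\cap C=\{0\}$ ([4, Theorem 4.4 and Corollary 4.5]);

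ii) some multiplier $\alpha>0$ satisfies $\alpha^Tq\le0$ for all $q\in K_Q$ ([4, Corollary 4.3]).

*Proof* Under i), $K_L\cap C=\{0\}$, so every nonzero critical $v$ has $Q(v)\in K_Q$. Moreover $(K_L+K_Q)\cap C=\emptyset$. Hence (4.3) holds. Under ii), $\alpha^T$ is nonpositive on $K_L+\bar K_Q$ and positive on $C\setminus\{0\}$, which gives i). ♦

**Remark 4.2** Theorem 4.3 of [4] is of a different kind, because its hypothesis involves the tangent cone itself. This is the cone $T_1$ of nonnegative multiples of the limits of $\Delta(h_k)/\|\Delta(h_k)\|$ with $h_k\to0$. The theorem derives local efficiency from ii) above and $\operatorname{Co}T_1=\operatorname{Co}(K_L+\bar K_Q)$. It follows from the definition of $T_1$: if $x_0$ were not locally efficient, $T_1\cap C$ would contain a unit vector $z$. Then $\alpha^Tz>0$, although $\alpha^T$ is nonpositive on $\operatorname{Co}(K_L+\bar K_Q)$.

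## 5. The unconstrained case

Let $m=0$. Theorem 4.1 and Corollary 4.2 already give strict local efficiency, so they contain all seven conditions of [4, Theorem 5.2], and also [4, Theorem 5.3]. The remaining statement is [4, Theorem 5.1].

**Theorem 5.1** Let $m=0$. If $x_0$ is locally efficient and $0\notin K_L+K_Q$, then $x_0$ is strictly locally efficient.

*Proof* Apply Theorem 4.2 to $(f,-f)$. Its critical directions are those with $Jv=0$, and for this map (4.3) says that $Q(v)\notin K_L$ for every such $v\neq0$. This is the hypothesis. Hence $f(x)\ne f(x_0)$ for all $x\ne x_0$ near $x_0$, and local efficiency excludes the other points with $f(x)\geqq f(x_0)$. ♦

Finally, a classical type of example shows that the compactness used in Theorem 4.1 cannot be dropped, even for one objective and no constraints.

**Example 5.1** On $\ell^2$, let $f(x)=\sum_k(x_k^3-x_k^2/k)$. At the origin the gradient vanishes and the Hessian is negative on every nonzero direction. Yet $f(2e_k/k)=4/k^3>0$ for all $k$, so the origin is not a local maximum.
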